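\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{defin}[thm]{Definition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Pb}{\mathrm{P}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\mv}{\mathrm{mv}}
\newcommand{\dr}{\mathrm{dr}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}

\title{A decomposition theorem for the randomized $k$-server problem without wide separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\frenchspacing
\maketitle

\begin{abstract}
Let a metric space be partitioned into blocks so that the diameter of each block is at most its distance from the other blocks. Suppose that every block has randomized competitive ratio at most $f$ for each number of servers up to $k$. We prove that if the distances between the blocks form an ultrametric, for instance an HST of any height and degree, then the whole space has ratio $O(f+\log k)$. For $b$ blocks in arbitrary position we get $O(f+\log^2 b)$. The blocks are otherwise arbitrary, and their algorithms are used as black boxes. The decomposition theorem of Nagy-Gy\"orgy needs a separation factor $k$, and it multiplies the ratio by $O(\log k)$ on every level. The main new tool is that two cheap solutions which are far apart can be spliced into a cheap solution with fewer servers. Our algorithms are obtained by a minimax argument, and we do not bound their running time.
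\end{abstract}

\noindent\textbf{Keywords:} $k$-server, on-line, randomized, metric spaces, decomposition.

\section{Introduction}

A paging algorithm decides which $k$ pages to keep in a fast memory. If the cost of exchanging two pages is given by a metric, we arrive at the $k$-server problem of Manasse, McGeoch and Sleator \cite{MMS}. Here $k$ servers start from distinct points of a metric space, points are requested one by one, and a server must reach each request before the next one is shown. We pay the total distance travelled. The least cost of serving a sequence $\varrho$ that is known in advance is $\opt(\varrho)$.

\begin{defin}
A randomized online algorithm is $c$-competitive if its expected cost on every fixed sequence $\varrho$ is at most $c\cdot\opt(\varrho)+I$, with $I$ independent of $\varrho$. For a metric space $\M$, let $c_k(\M)$ be the infimum of those $c\ge1$ for which $\M$ has a $c$-competitive $\ell$-server algorithm for every $\ell\le\min\{k,|\M|\}$.
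\end{defin}

Deterministic algorithms cannot beat the ratio $k$ on any space with more than $k$ points \cite{MMS}, and a recent preprint shows that they can attain it \cite{CKZ}. With randomization, paging has ratio $\Theta(\log k)$ \cite{pag}. Bubeck, Coester and Rabani \cite{BCR} proved that every space satisfies
\begin{equation}\label{lower}
c_k(\M)=\Omega\big(\log(1+\min\{k,|\M|\})\big),
\end{equation}
and that some spaces of $k+1$ points have ratio $\Omega(\log^2k)$. Most upper bounds pass through Bartal's hierarchically well-separated trees \cite{B}. A $\mu$-HST is the metric on the leaves of a rooted tree whose leaves have equal depth and whose edge weights shrink by the factor $\mu$ from level to level. After \cite{CMP,BBMN}, the ratio $O(\log^2k)$ was reached on HSTs in \cite{BCLLM}. A preprint of OpenAI \cite{OA} proves $O(\log^2k)$ on every metric space, and its tree allocation theorem gives $O(\log k)$ on HSTs.

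So the ratio of a large space lies between $\log k$ and $\log^2 k$, and it remains to understand how it depends on the space. A basic question is whether it is determined by the ratios of the parts of the space. Blum, Karloff, Rabani and Saks \cite{BKRS} studied this for task systems, which include server problems on $k+1$ points. Seiden \cite{S} gave the first decomposition theorem for an arbitrary number of points, for few and widely separated blocks; see also \cite{CL,BM}. Nagy-Gy\"orgy \cite{NG} allowed any number of equidistant blocks. She showed that if their distance is at least $k$ times their diameter, then $f$-competitive algorithms for the blocks, with suitable additive terms, yield the ratio $O(f\log k)$. For a hierarchy of height $h$ this becomes $f\cdot O(\log k)^h$.

The wide separation pays for restarting the algorithm of a block whenever a server enters or leaves. The later results on HSTs avoid such restarts, but they work with the tree structure of the blocks, all the way down to single points.

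In this paper we show that neither the wide separation nor the loss per level is needed. If the distances between the blocks form an ultrametric, and no block has diameter larger than its distance from the others, then
$$c_k(\M)=\Theta\Big(\sup_B c_k(B)+\log(1+\min\{k,b\})\Big),$$
where $B$ runs over the $b$ blocks. This improves on the general bound of \cite{OA} whenever the blocks have ratio $o(\log^2k)$. It also has consequences for spaces with no separation at all. For example, adding a point to a metric space increases $c_k$ by at most a constant factor.

From \cite{OA} we take the method of following the conditional law of an optimal solution, and the way the servers are distributed among the blocks. We claim no novelty for the case of one-point blocks. The new part is the treatment of an arbitrary block whose number of servers keeps changing. The changes made by the optimal solution are charged at rate $O(f)$, while the more frequent changes made by the online algorithm are charged only at rate $O(1)$.

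\section{Notation}

An ultrametric is a metric with $d(p,q)\le\max\{d(p,r),d(r,q)\}$. Every HST is one.

\begin{defin}\label{dec}
A partition of a metric space $(\M,d)$ into blocks is an \emph{$\alpha$-decomposition} if
\begin{enumerate}
\item the diameter of each block $B$ is at most $\delta_B:=d(B,\M\setminus B)$;
\item there is a random ultrametric $d^*$ on the set of blocks such that, for all points $p\in B$, $q\in B'$ of different blocks, $d(p,q)\le d^*(B,B')$ always holds and $\E\, d^*(B,B')\le\alpha\, d(p,q)$.
\end{enumerate}
\end{defin}

The spaces of \cite{NG} have $\alpha=1$, and so do hierarchies of them. We write $F\lesssim G$ if $F\le CG$ with an absolute constant $C$, and $z_+=\max\{z,0\}$. An algorithm is \emph{lazy} if it moves only when the request is uncovered, and then moves one server to it. Every algorithm can be made lazy at no extra cost \cite{MMS}. In particular $c_k$ does not increase when we pass to a subspace.

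\medskip\noindent\textbf{Schedules.}
When we work inside a finite block $B$, we measure distances in units of $\delta_B$, so they are at most $1$. A \emph{configuration} is a finite multiset of points of $B$. Let $W(P,Q)$ be the least cost of turning $P$ into $Q$, if inserting or deleting a server costs $1$. An optimal transformation does not use both insertions and deletions.

A \emph{schedule} on the time interval $[\sigma,\tau]$ is a sequence of configurations $P_\sigma,\dots,P_\tau$ with $\varrho_t\in P_t$ whenever $\sigma<t\le\tau$ and $\varrho_t\in B$. Its cost is $\sum_t W(P_{t-1},P_t)$. Let $\opt(C;\sigma,\tau)$ be the least cost of a schedule of constant size that starts from $C$, or $\infty$ if there is none.

A schedule $P$ whose size never exceeds $\ell$ can be \emph{padded} to constant size $\ell$ at no extra cost, starting from any $\ell$-configuration that contains $P_\sigma$. Indeed, deleted servers can stay idle, and an insertion can be replaced by moving an idle server.

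The \emph{excess} $e(P,Q)$ is the minimum, over all partial matchings between $P$ and $Q$, of the length of the matching plus the number of unmatched servers of $P$. Some optimal matching is maximal, so $W(P,Q)=e(P,Q)+(|Q|-|P|)_+$. By linear programming duality,
\begin{equation}\label{dual}
e(P,Q)=\max\Big\{\sum_{p\in P}\varphi(p)-\sum_{q\in Q}\varphi(q)\ \Big|\ \varphi:B\to[0,1]\text{ is 1-Lipschitz}\Big\}.
\end{equation}
Hence $e$ satisfies the triangle inequality.

\medskip\noindent\textbf{Random inputs.}
Let $\varrho$ be a random sequence of length $T$ on a finite space, with a known law. By $\Pb_t$ and $\E_t$ we mean probability and expectation given $\varrho_1,\dots,\varrho_t$. A process is \emph{adapted} if its value at time $t$ is a function of these requests. For any process $Z$ put $\Delta Z_t=Z_t-Z_{t-1}$, and define its \emph{movement} and \emph{drift} by
$$\mv(Z)=\E\sum_{t=1}^T|\Delta Z_t|,\qquad \dr(Z)=\E\sum_{t=1}^T|\E_{t-1}\Delta Z_t|.$$
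The process $\E_tZ_t$ has drift at most $\mv(Z)$. If $\zeta$ is adapted and $|\zeta|\le1$, then $\E\sum_t\zeta_{t-1}\Delta Z_t\le\dr(Z)$.

\begin{lemma}\label{squares}
Let $Z_t\in\{0,1\}$, with $Z_0$ not random, and let $a_t=\E_tZ_t$. For any stopping times $0=\tau_0\le\tau_1\le\dots\le\tau_n=T$,
$$\E\, a_T(1-a_T)+\E\sum_i(a_{\tau_{i+1}}-a_{\tau_i})^2\le\mv(Z).$$
\end{lemma}
\begin{proof}
Sum the identity $a'(1-a')-a(1-a)+(a'-a)^2=(1-2a)(a'-a)$ over consecutive stopping times. The right side becomes $\sum_t\zeta_{t-1}\Delta a_t$ with $\zeta$ adapted and $|\zeta|\le 1$.
\end{proof}

\section{Algorithm Y}

We start with four tools. The first lets us assume that the law of the input is known, and it removes additive terms. Arguments of this kind appear in \cite{EFKR,OA}.

\begin{lemma}\label{minimax}
Fix an initial set $C_0$ of $\ell$ points.
\begin{enumerate}
\item[(a)] Let the space be finite. Suppose that for every $T$ and every law some online algorithm has $\E\,\cost\le c\,\E\,\opt+I$, with $c$ and $I$ fixed. Then one randomized algorithm has expected cost at most $c\cdot\opt(\varrho)+I$ on every $\varrho$.
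\item[(b)] If every finite subspace has $\ell$-server ratio at most $c$, then one randomized algorithm on the whole space has expected cost at most $2c\cdot\opt(\varrho)$ on every $\varrho$.
\end{enumerate}
\end{lemma}
\begin{proof}
A randomized algorithm is a consistent family of distributions on the sequences of server indices, one for each $\varrho$. These families form a compact set in the product topology, and each $\varrho$ imposes a closed condition. So it suffices to handle finitely many sequences. They lie in a finite subspace, and by repeating last requests we give them equal length. Now (a) is the minimax theorem.

For (b), fix a law on a finite subspace, and let $V$ be the least expected online cost from $C_0$. Concatenate $n$ independent samples. Precede each by $J$ passes through the points of $C_0$, where $J$ times the least distance is at least $V$. A lazy algorithm either moves in all $J$ passes, or starts the sample from $C_0$. So its expected cost is at least $nV$. The expected optimal cost is at most $2n\,\E\,\opt$. Letting $n\to\infty$ gives $V\le2c\,\E\,\opt$, and (a) applies.
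\end{proof}

From now until Section \ref{sec:proof}, $\M$ is finite, it has an $\alpha$-decomposition into $b\ge2$ blocks, and $c_k(B)\le f$ for all blocks. The \emph{subroutine} of a block is the algorithm of Lemma \ref{minimax}(b), with ratio $2f$. We fix a law of $\varrho$, and a lazy optimal solution for each $\varrho$. Its servers always occupy distinct points. The letter $I$ denotes constants independent of $T$ and of the law.

The second tool distributes the servers. It is a version of the allocation theorem of \cite{OA}. We need a lower bound that is not part of the statement of that theorem, so we include a proof in Section \ref{sec:quota}.

\begin{lemma}\label{quota}
Take a $2$-HST whose leaves are the blocks. Let $w_v$ be the weight of the edge above the node $v$, and $N_v(t)$ the number of optimal servers below $v$. There is a randomized online choice of integers $X_v(t)\ge0$ with $X_v(0)=N_v(0)$ and $X_{\rm root}=k$ such that
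\begin{enumerate}
\item[(a)] $X_v$ is at least the sum of $X_c$ over the children $c$ of $v$;
\item[(b)] given $\varrho$, $X_v(t)$ takes at most two consecutive values, and its mean $x_v(t)$ is at least $y-6\,\E_t(y-N_v(t))_+$ for every integer $0\le y\le k$;
\item[(c)] $\sum_vw_v\,\mv(X_v)\lesssim\log(1+\min\{k,b\})\sum_vw_v\,\mv(N_v)$.
\end{enumerate}
\end{lemma}

The third tool follows fluctuating proportions at a cost that depends on their drift. It is also proved in Section \ref{sec:quota}.

\begin{lemma}\label{prop}
Let $U_c\ge0$ and $\kappa_c>0$ be finitely many adapted processes with $\sum_c\kappa_c\le5/4$. Put $S=\sum_cU_c$ and $u_c=U_c/S$, with $u_c=0$ if $S=0$. Let $\eta_c$ be the least positive integer with $\eta_c2^{-\eta_c}\le\kappa_c$. Let $0<\eps\le1/100$, and suppose that $\eps\eta_c\le1/100$ whenever $U_c>0$. Then there are adapted $z_c\ge0$ with
\begin{equation}\label{corridor}
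(1+8\eps)u_c-3\eps\kappa_c\le z_c\le(1+12\eps\eta_c)u_c\le 2u_c,
\end{equation}
so that $\sum_cz_c\ge1$ if $S>0$, and with
$$\E\sum_tS(t)\|\Delta z(t)\|_1\lesssim\frac1\eps\Big(\E\, S(T)+\sum_c\dr(U_c)+\Xi\Big).$$
Here $\Xi$ is the expected sum of $U_c(t)$ over the pairs $(c,t)$ with $\Delta\kappa_c(t)\ne0$.
\end{lemma}

The last tool uses a small schedule to find dispensable servers in a larger one. These servers are marked by tokens, which we call \emph{holes}.

\begin{lemma}\label{holes}
Let $A$ and $Q$ be schedules on $[\sigma,\tau]$, where $Q$ has constant size and $|A_t|\ge|Q_t|+n$ for all $t$. One can keep $n$ holes on distinct servers of $A$, and assign charges to the holes, online and in such a way that
\begin{enumerate}
\item[(a)] if $A_t$ and $Q_t$ contain $\varrho_t$, then a server of $A_t$ without a hole is at $\varrho_t$;
\item[(b)] if the carriers of any fixed set of holes are left out of $A$, then each step costs at most its cost in $A$ plus the charges of these holes in that step;
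\item[(c)] the total charge is at most $W(A_\sigma,Q_\sigma)+\cost(A)+\cost(Q)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Assign the servers of $Q$ and the holes to distinct servers of $A$. Let $\Psi$ be the total distance from the servers of $Q$ to their partners. Initially we can have $\Psi\le W(A_\sigma,Q_\sigma)$. A move in $A$ or $Q$ increases $\Psi$ by at most its length. If $A$ deletes a server, whatever was assigned to it is given to an unassigned server. This increases $\Psi$ by at most $1$, or else we charge $1$ to the hole concerned.

After both schedules have moved, take a server of $A$ at $\varrho_t$. If it carries a hole, exchange the assignments of this hole and of a server of $Q$ at $\varrho_t$. Charge the hole the distance between its two carriers; $\Psi$ decreases by the same amount. This proves (a) and (c). Each of these elementary operations satisfies (b).
\end{proof}

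\subsection{The Algorithm}

Algorithm Y gives every block a quota by Lemma \ref{quota}, and serves each block within its quota. We describe its work in one block $B$. Let $O_t$ be the set of optimal servers in $B$ and $N_t=|O_t|$. Then $O$ is a schedule and $\mv(N)\le\E\,\cost(O)$. The quota $X_t$ and its mean $x_t$ satisfy Lemma \ref{quota}(b), and $X_0=N_0$. Put $\beta=10^4$ and $K=4\beta$. All arbitrary choices are made by fixed rules. At each time the following four steps are performed in order.

\medskip\noindent\textbf{1. The estimate.}
For $j=1,\dots,k$ keep a switch, which is initially on if $N_0\ge j$. Turn it on when $\Pb_t(N_t<j)\le1/2000$, and off when $\Pb_t(N_t<j)>1/1000$. The switches that are on form an initial segment $1,\dots,y_t$. Thus
\begin{equation}\label{quantile}
\Pb_t(N_t<y_t)\le\frac1{1000},\qquad \Pb_t(N_t\le y_t)\ge\frac1{2000}.
\end{equation}
In particular $y_t\le|B|$, and $y_t\ge1$ if $\varrho_t\in B$. Lemma \ref{squares}, applied to each switch, gives $\mv(y)\lesssim\mv(N)$.

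\medskip\noindent\textbf{2. The main schedule $A$.}
This schedule works in phases. A phase that begins at time $\sigma$ has a \emph{reference set} $R$ of $y_\sigma$ points and a parameter $m\in\{1,2,4,\dots\}$. In the first phase $R=O_0$ and $m=1$. Choose $R^-\subseteq R$ with $y_\sigma-2(m-1)$ points, including $\varrho_\sigma$ if $\varrho_\sigma\in B$. Put $A_\sigma=R^-$ and run the subroutine from there. The next phase begins at the first time $\tau>\sigma$ at which
$$v:=\sum_{\sigma<t\le\tau}|\Delta y_t|\ge m\qquad\text{or}\qquad\opt(R^-;\sigma,\tau)>Km.$$
Call a schedule $P$ on $[\sigma,\tau]$ \emph{plausible} if $P_\tau$ is a set of at most $y_\tau$ points, $\cost(P)<m$, and $e(R,P_\sigma)\le3\beta m$. The data $R',m'$ of the next phase are chosen as follows.
\begin{itemize}
\item \emph{Success:} $v<m$ and a plausible $P$ exists. Extend $P_\tau$ to a set $R'$ of $y_\tau$ points, and put $m'=m/2$. (The proof of Lemma \ref{phases} shows that $m\ge2$ here.)
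\item \emph{Failure:} otherwise. Add points to $R$ or remove points from it until it has $y_\tau$ points. If $\varrho_\tau\in B$ is missing, exchange one point for it. This gives $R'$. Put $m'=2m$.
\end{itemize}
Finally \emph{trim} $m'$: halve it as long as $m'>1$ and $2(m'-1)\ge y_\tau$. This ensures that $(R')^-$ can be chosen.

Put $\gamma_\tau=m+W(R^-,(R')^-)$, and let $\gamma_t=0$ at all other times. Writing $m_t$ for the current parameter, we have
\begin{equation}\label{slack}
y_t-|A_t|\ge m_t-1,\qquad\big||A_t|-|A_{t-1}|\big|\le\gamma_t.
\end{equation}

\medskip\noindent\textbf{3. The spare schedules.}
The quota may be smaller than $|A_t|$, so we prepare holes. Let $D_t=|A_t|-N_t$. The \emph{levels} are the numbers $g\in\{1,2,4,\dots\}$ below $2\min\{k,|B|\}$. Put $n_g=\lceil g/8\rceil$. Every integer larger than $g/2$ is at least $4n_g-3$.

Let $\psi_g$ be the tent function that vanishes outside $(g/2,2g)$ and has its peak $\psi_g(g)=g$. Define
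$$U_g(t)=\E_t\psi_g(D_t)\ \text{ if }g\ge m_t,\qquad U_g(t)=0\ \text{ otherwise},\qquad S(t)=\sum_gU_g(t).$$
Each level works in rounds. If $U_g(\sigma)>0$ and no round of level $g$ is running, one starts at time $\sigma$. Choose a set $C$ of $|A_\sigma|-2n_g+1$ points that contains $\varrho_\sigma$ if $\varrho_\sigma\in B$, and whose other points lie in the current $R^-$. This is possible, because with positive conditional probability $D_\sigma>g/2$, and then $O_\sigma$ has at most that many points. Let $Q^g$ be the schedule of the subroutine started from $C$. The round consists of the times $\sigma\le t<\tau$, where $\tau$ is the first time at which
$$\sum_{\sigma<t\le\tau}\gamma_t\ge n_g\qquad\text{or}\qquad\opt(C;\sigma,\tau)>200Kg.$$
During the round $|A_t|\ge|C|+n_g$, by (\ref{slack}). We keep $n_g$ numbered holes of level $g$ by applying Lemma \ref{holes} to $A$ and $Q^g$.

\medskip\noindent\textbf{4. Meeting the quota.}
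Put $H_t=(|A_t|-X_t)_+$. Given $\varrho$, its mean is $h_t=(|A_t|-x_t)_+$. Apply Lemma \ref{prop} to the processes $U_g$, with equal constants $\kappa_g$ of sum $1$ and with $\eps=1/(100\eta_g)$. Let $\chi_g(h)=\min\{1,(2-2h/n_g)_+\}$.

If $h_t>0$, choose a level $g_t$ with probabilities $\pi_g(t)$ proportional to $\chi_g(h_t)z_g(t)$. If also $h_{t-1}>0$, couple the choices so that $g_t\ne g_{t-1}$ has probability at most $\|\Delta\pi(t)\|_1$. The numbers of the holes of each level are put in a uniformly random order, once and for all. \emph{Select} the first $H_t$ holes of level $g_t$. The configuration of Algorithm Y in $B$ is $A_t$ without the carriers of the selected holes.

\medskip
The phases, the rounds, and the processes $|A_t|$, $h_t$ and $\pi(t)$ are adapted. The quota, the levels $g_t$, the random orders and the subroutines use independent random bits. The analysis of Algorithm Y will give the following result.

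\begin{thm}\label{main}
Let $\M$ be a metric space, finite or infinite, with an $\alpha$-decomposition into $b\le\infty$ blocks, and let $c_k(B)\le f$ for every block $B$. Then
$$c_k(\M)\le C\big(f+\alpha\log(1+\min\{k,b\})\big)$$
for an absolute constant $C$. This ratio is achieved with no additive term.
\end{thm}

Two quantities connect the cost of the algorithm in $B$ with the optimal cost. The first is $\Gamma=\sum_t\gamma_t$. For the second, say that a round of level $g$ is \emph{met} if $g/2<D_t<2g$ at some time $t$ of the round. Let $G$ be the sum of the levels of all rounds that are met. We first bound the online cost with the help of $\Gamma$ and $G$, and then show that the optimal solution pays for both.

\subsection{Upper bound}

\begin{lemma}\label{valid}
We have $h_t\le12S(t)$. If $h_t>0$, then $\sum_g\chi_g(h_t)z_g(t)\ge1/2$. Algorithm Y serves the requests of $B$ with at most $X_t$ servers. Given $\varrho$, a fixed hole of level $g$ is selected at time $t$ with probability at most $384\,\Pb_t(g/2<D_t<2g)$.
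\end{lemma}
\begin{proof}
We omit $t$. For a power of two $m$ we have $\sum_{g\le m}\psi_g\le m$, and $\sum_{g\ge m}\psi_g(D)=D$ if $D\ge m$.

Let $s=y-|A|\ge0$, so that $y-N=D+s$. If $D\le s$, then $y-N\le2s$. If $D>s$, then $y-N\le2D$, and $D\ge m_t$ by (\ref{slack}). Lemma \ref{quota}(b) and (\ref{quantile}) give
$$|A|-x\le6\,\E_t(y-N)_+-s\le12s\,\Pb_t(N<y)+12S-s\le12S.$$

Let $h>0$. If $\chi_g(h)<1$, then $g<16h$. These levels have total $U_g$ at most $16h\,\Pb_t(D>0)\le 192S/1000$. So their total $z_g$ is less than $1/2$, while $\sum_gz_g\ge1$. This proves the second claim, and $\pi_g\le4U_g/S$ follows.

A level with $\pi_g>0$ has $U_g>0$, so it has a running round. It also has $n_g>h$, so $n_g\ge\lceil h\rceil\ge H$. Hence the selection is possible, and Lemma \ref{holes}(a) shows that the request is served. A fixed hole is selected with probability $\pi_gh/n_g\le384\,U_g/g$, and $\psi_g\le g$.
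\end{proof}

\begin{lemma}\label{upper}
We have $\E\,\cost(A)\lesssim f\,\E\,\Gamma+I$. The expected cost of Algorithm Y in $B$ is
$$\lesssim f\cdot\E\big(\Gamma+G+\cost(O)\big)+\mv(X)+I.$$
\end{lemma}
\begin{proof}
Fix $\varrho$ for the moment. Within a phase, $A$ has expected cost at most $2fKm$. The step into the next phase costs at most the cost of the phase plus $\gamma_\tau$. The last phase has $m\le k$. This proves the first claim.

Consider a round of level $g$. If it lies within one phase, that phase has parameter at most $g$. Otherwise, among the phases that it intersects, all but the last have total parameter less than $n_g$, and the last has parameter less than $2n_g$. So
\begin{equation}\label{few}
\text{the phases that intersect the round have total parameter at most }3g.
\end{equation}
Therefore $A$ has expected cost $O(fg)$ from the beginning of the first of these phases to the end of the round. Since $W(R^-,C)\le2n_g$, the expectation of $W(A_\sigma,C)$ is also $O(fg)$. So is the expected cost of $Q^g$. We charge each hole an additional $2$ at the first time of the round. By Lemma \ref{holes}(c), the expected total charge of the round is $O(fg)$.

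By Lemma \ref{holes}(b), the cost of Algorithm Y at time $t$ is at most the sum of three terms:
\begin{enumerate}
\item[(i)] $W(A_{t-1},A_t)$;
\item[(ii)] the charges at time $t$ of the holes selected at both times $t-1$ and $t$;
\item[(iii)] the number of holes selected at exactly one of these times.
\end{enumerate}
Here a hole is identified by its level and number, and the additional charge covers its relocation when a new round starts. We have already bounded (i).

Let $J_g(t)$ be the expected total charge of level $g$ at time $t$, given $\varrho$. This process is adapted. Given $\varrho$, the selection is independent of the charges. So by Lemma \ref{valid} the expected sum of (ii) is at most
$$384\,\E\sum_{t,g}\Pb_t(g/2<D_t<2g)J_g(t)=384\,\E\sum_{t,g}\mathbf 1\{g/2<D_t<2g\}J_g(t)\lesssim f\,\E\, G.$$

Term (iii) is at most $|\Delta H_t|+2\min\{H_{t-1},H_t\}\mathbf 1\{g_t\ne g_{t-1}\}$. The second summand vanishes unless $h_{t-1},h_t>0$. Given $\varrho$, its mean is at most $2\bar h\|\Delta\pi(t)\|_1$, where $\bar h=\min\{h_{t-1},h_t\}$. The function $\chi_g$ is $(2/n_g)$-Lipschitz and vanishes beyond $n_g$, so $\bar h\,|\chi_g(h_t)-\chi_g(h_{t-1})|\le2|\Delta h_t|$. With Lemma \ref{valid} this gives
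$$\bar h\|\Delta\pi(t)\|_1\lesssim S(t)\|\Delta z(t)\|_1+|\Delta h_t|.$$
Now $\mv(h)\le\mv(H)\le\E\,\Gamma+\mv(X)$. It remains to apply Lemma \ref{prop}, in which $\Xi=0$ and $S(T)\le k$. We have $\sum_g|\psi_g(D)-\psi_g(D')|\le3|D-D'|$. A change of the phase parameter from $m$ affects only the levels $g\le m$, and $\sum_{g\le m}\psi_g\le m\le\gamma_t$. Hence $\sum_g\dr(U_g)\lesssim\E(\Gamma+\cost(O))$. Finally $1/\eps\lesssim\log(1+\min\{k,|B|\})\lesssim f$ by (\ref{lower}).
\end{proof}

\subsection{Analyzing the optimal cost}

The next lemma is the key to both bounds. It says that a cheap schedule can give up servers cheaply if there is another cheap schedule that is either smaller than it or far from it. The bound does not depend on how far apart the two schedules are. This replaces the wide separation.

\begin{lemma}\label{splice}
Let $a\ge1$ be an integer. Let $P$ and $Q$ be schedules on $[\sigma,\tau]$ of cost at most $a$, and let $C$ be a configuration with $|C|\ge|P_\sigma|-a$. Suppose that
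$$\text{\rm (i) }\ |Q_t|\le|C|\ \text{ for all }t,\qquad\text{or}\qquad\text{\rm (ii) }\ e(P_\sigma,Q_\sigma)\ge9a.$$
Then $\opt(C;\sigma,\tau)\le W(C,P_\sigma)+15a$.
\end{lemma}
\begin{proof}
The size of $P$ is always at most $|P_\sigma|+a$. Put $j=|P_\sigma|+a-|C|\le2a$. If $j\le0$, we go from $C$ to $P_\sigma$, follow $P$, and pad. So let $j>0$.

Pad $P$ to a schedule $\tilde P$ of size $|P_\sigma|+a$. Pad $Q$ to a schedule $\tilde Q$ of size $|Q_\sigma|+a$ if (ii) holds, and of size $|C|$ otherwise. Leaving any $j$ servers out of $\tilde P_\sigma$ gives a configuration of size $|C|$ within distance $W(C,P_\sigma)+3a$ of $C$. So it suffices to keep $j$ holes on $\tilde P$ with total charge at most $11a$. Let $e=e(\tilde P_\sigma,\tilde Q_\sigma)$.

If $e<8a$, then (ii) fails, so $\tilde Q$ has exactly $j$ servers fewer than $\tilde P$. Lemma \ref{holes} gives $j$ holes of total charge at most $e+2a$.

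Now let $e\ge8a$. Take an optimal partial matching and an optimal $\varphi$ in (\ref{dual}). By complementary slackness, $\varphi(p)-\varphi(q)=d(p,q)$ for the matched pairs, and $\varphi(q)=0$ for the unmatched servers of $\tilde Q_\sigma$. For $0<\theta<1$ let $F_\theta=\{\varphi>\theta\}$ and
$$n(\theta)=|\tilde P_\sigma\cap F_\theta|-|\tilde Q_\sigma\cap F_\theta|.$$
Let $r(\theta)$ be the number of moves of $\tilde P$ and $\tilde Q$ that enter or leave $F_\theta$. Then $\int_0^1 n=e$ and $\int_0^1 r\le2a$. Fix $\theta$ with $n-2r\ge e-4a\ge e/2$. The number $M=n-r$ satisfies $M\ge r+e/2\ge j$.

Splice the schedules: use the servers of $\tilde Q$ inside $F_\theta$ and those of $\tilde P$ outside it. The result serves all requests, costs at most $2a+r$, and never has more than $|\tilde P_\sigma|-M$ servers. Each server of $\tilde Q_\sigma$ in $F_\theta$ is matched to a server of $\tilde P_\sigma$ in $F_\theta$. Pad the spliced schedule to size $|\tilde P_\sigma|-M$ by adding $r$ of the $n$ remaining servers of $\tilde P_\sigma\cap F_\theta$. Its initial configuration is then within distance $e+M\le3M$ of $\tilde P_\sigma$.

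Lemma \ref{holes} now gives $M$ holes on $\tilde P$ of total charge at most $3M+a+(2a+r)\le4M+3a$. The $j$ cheapest of them have total charge at most $4j+3a\le11a$.
\end{proof}

\begin{lemma}\label{phases}
$\E\,\Gamma\lesssim\E\,\cost(O)+1$.
\end{lemma}
\begin{proof}
Consider a completed phase, with the notation of Step 2. Let $w$ be the cost of $O$ on $[\sigma,\tau]$. Put $e=e(R,O_\sigma)$ and $e'=e(R',O_\tau)$. Then
\begin{equation}\label{tri}
e'\le e+W(R,R')+w.
\end{equation}

Suppose that the phase is a success, with the plausible schedule $P$. Then $|P_\sigma|<y_\tau+m<y_\sigma+2m$. Hence $|P_\sigma|-|R^-|\le4m$ and $W(R^-,P_\sigma)\le(3\beta+4)m$. Since $v<m$, we have $\opt(R^-;\sigma,\tau)>4\beta m$. So the conclusion of Lemma \ref{splice} is false for $C=R^-$ and $a=4m$, and no schedule $Q$ of cost at most $4m$ satisfies (i) or (ii).

Taking $Q=P$, we see that $|P_t|>|R^-|$ for some $t$. This excludes $m=1$, because then $P$ and $y$ would have constant size and value, with $|P_t|\le y_\sigma=|R^-|$. It also shows that $|P_\tau|>y_\tau-4m$, and therefore $W(R,R')\lesssim m$. If $w<m$, then taking $Q=O$ gives $e(P_\sigma,O_\sigma)<36m$, and so
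\begin{equation}\label{close}
e'\le W(R',P_\tau)+\cost(P)+e(P_\sigma,O_\sigma)+w\le42m.
\end{equation}

After a failure, $W(R,R')\le v+1$. Thus $\gamma_\tau\lesssim m+v$ in both cases. Since $\mv(y)\lesssim\E\,\cost(O)$, it remains to bound the expected sum of the parameters of the completed phases.

We use the potential $\Phi=2m+(e-\beta m)_+$, with value $\Phi'$ for the next phase. If trimming changes $m'$, then its final value satisfies $e'\le y_\tau\le4m'$, so the second term of $\Phi'$ is zero. Hence trimming can only decrease $\Phi'$, and we ignore it. We claim that, with an absolute constant $C_1$,
\begin{equation}\label{pot}
\Phi'-\Phi\le C_1(w+v)+
\begin{cases}
-m&\text{after a success},\\
4m-\beta m\,\mathbf 1\{N_\tau\le y_\tau\}&\text{after a failure}.
\end{cases}
\end{equation}
If $w+v\ge m$, this follows from (\ref{tri}) when $C_1$ is large enough. So let $w+v<m$. After a success, (\ref{close}) gives $\Phi'=m\le\Phi-m$. After a failure, $e'\le e+2m$, so
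$$\Phi'-\Phi\le2m+(e+2m-2\beta m)_+-(e-\beta m)_+\le2m.$$
If moreover $N_\tau\le y_\tau$, then $e>3\beta m$, as otherwise $O$ would be plausible. The middle expression then equals $4m-\beta m$. This proves (\ref{pot}).

The time $\tau$, the parameter $m$ and the outcome of the phase are determined by the requests up to $\tau$. By (\ref{quantile}), the last term of (\ref{pot}) has conditional expectation at most $-m$ in both cases. Sum over the phases, and use that $\Phi\ge0$ and that $\Phi=2$ initially.
\end{proof}

\begin{lemma}\label{rounds}
For every request sequence, $G\le24\big(\Gamma+\cost(O)\big)+4k$.
\end{lemma}
\begin{proof}
The unfinished rounds contribute at most $4k$. Let
$$L_t=\sum_{i\le t}\big(\gamma_i+W(O_{i-1},O_i)\big).$$
By (\ref{slack}), $|D_t-D_{t'}|\le|L_t-L_{t'}|$. Consider a finished round of level $g$, with the notation of Step 3, and suppose that it is met at time $t$. We claim that $L_\tau-L_\sigma\ge n_g$.

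Suppose not. Then $\opt(C;\sigma,\tau)>200Kg$. Since $D_t\ge4n_g-3$, for every $i\in[\sigma,\tau]$ we have
$$N_i\le|A_t|-D_t+(n_g-1)\le|A_\sigma|+2(n_g-1)-(4n_g-3)=|C|.$$
Also, (\ref{few}) now holds with the time $\tau$ included. In each of these phases take an optimal schedule from its set $R^-$, up to time $\tau$ at the latest, and join these schedules. This gives a schedule $P$ on $[\sigma,\tau]$ that starts from the set $R^-$ current at time $\sigma$, and costs at most $2K\cdot3g+n_g\le7Kg$. Lemma \ref{splice}(i), with $Q=O$ and $a=7Kg$, gives $\opt(C;\sigma,\tau)\le2n_g+105Kg$. This contradiction proves the claim.

So we can assign to the round an interval of length $g/8$ that lies in $[L_\sigma,L_\tau]$ and contains $L_t$. Intervals of the same level have disjoint interiors. If intervals of levels $g<g'$ intersect, then the corresponding times satisfy
$$g'/2-2g<D_{t'}-D_t\le(g+g')/8,$$
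which forces $g'\le4g$. Hence almost every point of $[0,L_T]$ lies in at most three intervals.
\end{proof}

\subsection{The quotas}\label{sec:quota}

Here we prove Lemmas \ref{prop} and \ref{quota}. The first proof uses a shifted entropy, as Coester and Lee \cite{CLee} do. The second follows the plan of \cite{OA}, with different rank functions, and ends with a rounding in the manner of \cite{BBMN}.

\begin{proof}[Proof of Lemma \ref{prop}]
We omit the index $c$ where possible. Keep a stored value $\bar u$, initially equal to $u$. Reset it to $u$ whenever $\kappa$ changes or
\begin{equation}\label{slip}
|u-\bar u|>\eps\eta(u+2^{-\eta}).
\end{equation}
Then $|u-\bar u|\le\eps\eta u+\eps\kappa$ after each step, and $\eps\eta\le1/100$ whenever $u$ or $\bar u$ is positive. It follows that $\sum_c\bar u_c\le3$, and that $z=(1+10\eps\eta)(\bar u-\eps\kappa)_+$ satisfies (\ref{corridor}).

Define $F_\eta$ on $[0,1]$ by $F_\eta(0)=0$ and $F_\eta'(u)=\ln(1+2^\eta u)/(2\eta)\in[0,1]$. At a reset, with the old $\eta,\bar u$ and the new $u$, put
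$$\omega=F_\eta(u)-F_\eta(\bar u)-F_\eta'(\bar u)(u-\bar u)\ \ge\ \frac{(u-\bar u)^2}{4\eta(u+|u-\bar u|+2^{-\eta})}.$$
At other times put $\omega=0$. If (\ref{slip}) holds and $\eps\eta\le1$, then $\omega\ge\eps|u-\bar u|/8$.

At a reset with unchanged $\kappa$ we thus have $|\Delta z|\le2|u-\bar u|\le16\omega/\eps$. If $\kappa$ changes, the new $z$ is at most $2u$. The old $z$ is zero if $\bar u=0$. Otherwise it is at most $2u$ when (\ref{slip}) fails for the old $\eta$, and at most $2\bar u\le2u+16\omega/\eps$ when it holds. So in all cases
$$|\Delta z|\le16\omega/\eps+2u\,\mathbf 1\{\Delta\kappa\ne0\}.$$

Let $\xi=F_\eta'(\bar u)\in[0,1]$ and $\zeta=\bar uF_\eta'(\bar u)-F_\eta(\bar u)\in[0,\bar u]$. The potential $\Psi=\xi U-\zeta S$ is nonnegative initially, and it never exceeds $U$. Since $0\le F_\eta(u)\le u$ for every $\eta$,
$$\Delta\Psi_t\ge\xi_{t-1}\Delta U_t-\zeta_{t-1}\Delta S_t+S(t)\,\omega_t-U(t)\mathbf 1\{\Delta\kappa_t\ne0\}.$$
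Sum over $c$ and $t$. Each $\Delta U_c$ gets a coefficient in $[-3,3]$ that is known one step earlier. Hence $\E\sum_{t,c}S\omega_c\le\E\, S(T)+\Xi+3\sum_c\dr(U_c)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{quota}]
Put $\Lambda=\ln(4\min\{k,b\}+4)$, $\eps=1/(1000\Lambda)$ and $\nu_v=\mv(N_v)$. Sums over $c$ run over the children of $v$.

\smallskip\noindent\emph{Rank functions.}
For $1\le j\le k$ let $a_{vj}=\Pb_t(N_v(t)\ge j)$ and $\bar a_{vj}=(2a_{vj}-1)_+$. Put
$$Y_v=\sum_j(3\bar a_{vj}^2-2\bar a_{vj}^3),\qquad U_v=\sum_j(\bar a_{vj}^2-\bar a_{vj}^3).$$
Let $b_v$ be the number of leaves below $v$. Define the size $M_v=b_v$ if $b<k$, and $M_v=b_v/b+\sum_ja_{vj}^2$ otherwise. In both cases $U_v>0$ implies $M_{\rm root}/M_v\le e^\Lambda$.

For $s\ge0$ we have $\sum_j(a_{vj}-s)_+=\max_{n\in\mathbb Z_{\ge0}}(\E_t\min\{N_v,n\}-sn)$. This quantity is \emph{superadditive}: its value at $v$ is at least the sum of its values at the children. Integrating over $s$ against second derivatives shows that $M_v$ is superadditive, and that for $2\le\theta\le3$ so is
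$$Y_v-\theta U_v=\sum_j\big((3-\theta)\bar a_{vj}^2+(\theta-2)\bar a_{vj}^3\big).$$

\smallskip\noindent\emph{Stored values.}
Keep values $\hat Y_v$ and $\hat M_v$, which are exact at first. Reset $\hat Y_v$ to $Y_v$ when $|\hat Y_v-Y_v|>\eps U_v$. Reset $\hat M_v$ to $M_v$ when they differ by a factor larger than $1.1$. At a reset of either kind, let $r$ be the Euclidean distance of the vector $(a_{vj})_j$ from its value at the previous reset of that kind, or at time $0$. Lemma \ref{squares} gives $\E\sum r^2\le\nu_v$ for each kind.

By Taylor's formula and the Cauchy--Schwarz inequality, a reset of $\hat Y_v$ has $|\Delta\hat Y_v|\le12r\sqrt{U_v}+12r^2$. As $U_v<|\Delta\hat Y_v|/\eps$, we get $|\Delta\hat Y_v|\lesssim r^2/\eps$. The value $\hat M_v$ is reset only if $b\ge k$. In that case $U_v\le M_v$, and $M_v\lesssim r^2$ at each reset, because $\sqrt{M_v}$ is 1-Lipschitz in $(a_{vj})_j$. Applying Taylor's formula and Lemma \ref{squares} to $U_v$ as well, we obtain
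\begin{equation}\label{stored}
\mv(\hat Y_v)\lesssim\nu_v/\eps,\qquad\E\sum_{\text{resets of }\hat M_v}M_v\lesssim\nu_v,\qquad\dr(U_v)+\E\, U_v(T)\lesssim\nu_v.
\end{equation}

\smallskip\noindent\emph{The fractional quotas.}
At a node $v$, put $\rho_c=M_c/M_v$ and $\lambda_c=\ln(1/\rho_c)$. Apply Lemma \ref{prop} to the processes $U_c$ with $\kappa_c=\hat M_c/\hat M_v$. This is allowed, because $\kappa_c$ is within a factor $1.21$ of $\rho_c$, whence $\eta_c\le2+3\lambda_c$.

Call $c$ \emph{heavy} if $\kappa_c>2/3$, and \emph{light} otherwise. At most one child is heavy. Put $\tilde z_c=z_c$ for light children, and $\tilde z_c=(1-\sum_{c'\ne c}z_{c'})_+$ for a heavy child. If $S>0$, then $\tilde z\le z$ and $\sum_c\tilde z_c\ge1$, and we set $p=\tilde z/\sum_c\tilde z_c$. If $S=0$, let $p$ be any probability vector. Starting from $x_{\rm root}=k$, define
$$q=\Big(\sum_c\hat Y_c-x_v\Big)_+,\qquad x_c=\hat Y_c-p_cq.$$
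Clearly $\sum_cx_c\le x_v$ and $x_v(0)=N_v(0)$. We prove by induction from the root that
\begin{equation}\label{inv}
x_v\ge Y_v-\theta_vU_v,\quad\text{where}\quad\theta_v=\min\{3,\,2+\Lambda^{-1}\ln(M_{\rm root}/M_v)\}.
\end{equation}
This implies the bound in (b), since $Y_v-3U_v=\sum_j\bar a_{vj}^3$ and $\bar a^3\ge1-6(1-a)$.

At the root, (\ref{inv}) is an equality. If it holds at $v$, then by superadditivity $q\le\theta_vS+\sum_c(\hat Y_c-Y_c)\le4S$. If $U_c=0$, then $x_c=Y_c$. Otherwise $\theta_c=\theta_v+\lambda_c/\Lambda$. Dropping the index $c$ from $p,u,\rho,\lambda,\eta$, we have
\begin{align*}
(Y_c-x_c)/S&\le\theta_vp+\eps p(1-u)+\eps(1-p)u\\
&=\theta_vu+\theta'(p-u)+2\eps u(1-u),
\end{align*}
where $\theta'=\theta_v+\eps(1-2u)\in[1,4]$. We must bound the last two terms by $1000\eps\lambda u$.

A light child has $\lambda\ge1/5$, so $\eta\le13\lambda$ and $p-u\le156\eps\lambda u$. This suffices. For a heavy child, (\ref{corridor}) and $1-\rho\le(1-u)+\lambda u$ give
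\begin{align*}
1-\sum_{c'\ne c}z_{c'}&\le u-8\eps(1-u)+4\eps(1-\rho)\\
&\le u\big(1-4\eps(1-u)+4\eps\lambda\big).
\end{align*}
So $p-u\le4\eps\lambda u-4\eps u(1-u)$, which again suffices. This proves (\ref{inv}).

\smallskip\noindent\emph{Their movement.}
A child changes between heavy and light only when $\kappa_c$ changes. So if $S(t-1),S(t)>0$, then
$$\|\Delta p\|_1\le2\|\Delta\tilde z\|_1\le4\|\Delta z\|_1+4\sum_cu_c\mathbf 1\{\Delta\kappa_c\ne0\},$$
and $\|\Delta(pq)\|_1\le|\Delta q|+4S(t)\|\Delta p\|_1$. Otherwise one of the two values of $q$ is zero, and $\|\Delta(pq)\|_1=|\Delta q|$. By (\ref{stored}) we have $\Xi\lesssim\nu_v+\sum_c\nu_c$. Lemma \ref{prop} and (\ref{stored}) now yield
$$\sum_c\mv(x_c)\le\mv(x_v)+O(\Lambda)\Big(\nu_v+\sum_c\nu_c\Big).$$
Multiply this by the weight of the edges below $v$, and sum over $v$. The root does not move, and for the other nodes that weight is $w_v/2$. So the terms $\mv(x_v)$ are absorbed on the left, and (c) holds for $x$.

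\smallskip\noindent\emph{Rounding.}
Given $\varrho$, we represent each $X_v$ as a step function on $[0,1)$ with mean $x_v$ and values in $\{\lfloor x_v\rfloor,\lceil x_v\rceil\}$. The algorithm evaluates these functions at one uniformly random point. Give each inner node an extra child with value $x_v-\sum_cx_c$, so that (a) is to hold with equality.

We update the functions from the root down. After $X_v$ has been updated, change each $X_c$ monotonically to a function with its new law, at expected cost $|\Delta x_c|$. The defect $F=\sum_cX_c-X_v$ has mean zero, and $\E|F|\le\E|\Delta X_v|+\sum_c|\Delta x_c|$.

Pair the smaller of the sets $\{F>0\}$ and $\{F<0\}$ with a part of the other, by translating intervals. Since $X_v$ takes at most two consecutive values, in each pair some $X_c$ is larger at the point where $F>0$. Exchange these two values of $X_c$. This preserves all laws and reduces $|F|$ by one at both points. After finitely many repetitions $F=0$, at total cost $\E|F|$. For the original children we get
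$$\sum_c\mv(X_c)\le\mv(X_v)+2\,\mv(x_v)+4\sum_c\mv(x_c),$$
and the same weighted summation proves (c).
\end{proof}

\subsection{Proof of Theorem \ref{main}}\label{sec:proof}

\begin{proof}
A subspace inherits the decomposition and the bound $f$. By Lemma \ref{minimax} we may therefore assume that $\M$ is finite and that the law of $\varrho$ is known, and we may allow an additive term $I$. The case of one block is trivial.

Draw $d^*$ independently of the input. Build a $2$-HST whose nodes of height $i$ are the classes of the relation $d^*\le2^i\omega$, where $\omega$ is half the least positive value of $d^*$. The edge above a node of height $i$ has weight $2^i\omega$. The distances between the leaves lie between $d^*$ and $4d^*$. So $\sum_vw_v\,\mv(N_v)$, averaged over $d^*$, is at most $4\alpha\,\E\,\opt$.

Let $v(B)$ be the highest node whose only leaf is $B$, and use $X_{v(B)}$ as the quota of $B$. The parent of $v(B)$ lies above another block, so $\delta_B\le4w_{v(B)}$.

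Delete the nodes below $v(B)$, and join $v(B)$ to every point of $B$ by an edge of length $\delta_B$. Keep the distances inside the blocks. In the resulting space, any two points $p,q\in\M$ have distance at least $d(p,q)/2$. Algorithm Y is a $k$-server algorithm on this space. It keeps $X_v$ servers at or below $v$, and insertions and deletions in $B$ are moves from and to $v(B)$. Its lazy version stays in $\M$, and its cost in the metric $d$ is at most twice as large.

Let $O^B$ be the schedule of the optimal solution in $B$. A move between two blocks $B$ and $B'$ has length at least $(\delta_B+\delta_{B'})/2$, so $\sum_B\delta_B\,\cost(O^B)\le2\,\opt$. By Lemmas \ref{upper}, \ref{phases} and \ref{rounds}, the expected cost for a fixed $d^*$ is
$$\lesssim\sum_vw_v\,\mv(X_v)+\sum_B\delta_B\Big(f\,\E\,\cost(O^B)+\mv(X_{v(B)})\Big)+I,$$
where $I$ does not depend on $d^*$. By Lemma \ref{quota}(c), the average over $d^*$ is
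$$\lesssim\big(f+\alpha\log(1+\min\{k,b\})\big)\,\E\,\opt+I,$$
as required.
\end{proof}

\subsection{Corollaries}

Each block is a subspace, so $c_k(\M)\ge c_k(B)$. Together with (\ref{lower}), this shows that Theorem \ref{main} is tight for every space with bounded $\alpha$.

\begin{cor}
If $\M$ has an $O(1)$-decomposition into $b$ blocks, then
$$c_k(\M)=\Theta\Big(\sup_Bc_k(B)+\log(1+\min\{k,b\})\Big).$$
In particular this holds if the blocks sit at the leaves of a $\mu$-HST, for any $\mu>1$ and any height and degree, and satisfy the first condition of Definition \ref{dec}.
\end{cor}

The blocks may also be in arbitrary position.

\begin{cor}
Let $\M$ consist of $b\ge2$ blocks, each with $c_k(B)\le f$ and with diameter at most its distance from the others. Then
$$c_k(\M)=O\big(f+\log b\cdot\log(1+\min\{k,b\})\big).$$
\end{cor}
\begin{proof}
The largest distance between two different blocks defines a metric on the blocks. It is at most three times their least distance. By \cite{FRT}, every $b$-point metric is dominated by a random ultrametric with expected stretch $O(\log b)$. So $\alpha=O(\log b)$.
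\end{proof}

For $b\le k+1$ the term $\log^2b$ cannot be improved in general, even for one-point blocks \cite{BCR}.

Step 2 of the algorithm has a consequence of its own. Cot\'e, Meyerson and Poplawski \cite{CMP} met the server problem with a changing number of servers in their recursion on HSTs. It is, up to a constant factor, no harder than the usual problem on the same space.

\begin{cor}
Let $B$ be a finite metric space. Suppose that each request arrives with a number $1\le k_t\le\min\{k,|B|\}$, and that inserting or deleting a server has a fixed price, not less than the diameter. There is a randomized online algorithm that holds at most $k_t$ servers and is $O(c_k(B))$-competitive against all solutions that occupy exactly $k_t$ points at time $t$.
\end{cor}
\begin{proof}
Regard $k_t$ as a part of the request, and let $O$ be a best such solution. Then $N_t=k_t$ is known, so $y_t=k_t$ and the main schedule is feasible. Apply the first claim of Lemma \ref{upper}, Lemma \ref{phases}, and the minimax argument of Lemma \ref{minimax}(a).
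\end{proof}

Since a constant separation can be created at random, the theorem also applies to parts that touch each other.

\begin{cor}
Let $\M$ be obtained by gluing any family of metric spaces $\M_i$ at one common point $o$. Then
$$c_k(\M)=\Theta\Big(\sup_ic_k(\M_i\setminus\{o\})+\log(1+\min\{k,|\M|\})\Big).$$
In particular, adding a point to a metric space increases $c_k$ by at most an absolute constant factor.
\end{cor}
\begin{proof}
Only the upper bound needs a proof, and by Lemma \ref{minimax}(b) we may take $\M$ finite. Write $|p|=d(o,p)$. Choose $\xi\in[0,1)$ uniformly. Let $r(p)$ be the least integer power of two that is at least $2^\xi|p|$, and let $r(o)=0$. The blocks are $\{o\}$ and the sets on which $r$ is constant within one $\M_i\setminus\{o\}$. Put $d'=d$ inside the blocks, and $d'(p,q)=2\max\{r(p),r(q)\}$ between them. Then $d'\ge d$ is a metric with a $1$-decomposition.

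Let $|p|\le|q|$. We always have $d'(p,q)\le8|q|$. This is at most $8d(p,q)$ if $p=o$ or if $p$ and $q$ lie in different spaces $\M_i$. Otherwise they fall into different blocks with probability at most $\min\{1,\log_2(|q|/|p|)\}\le2d(p,q)/|q|$. So $\E\, d'\le17d$, and we apply Theorem \ref{main} to $d'$. The last statement follows from the case of a single $\M_i$ and (\ref{lower}).
\end{proof}

\section{Further questions}

Theorem \ref{main} treats the blocks as black boxes, but it handles their arrangement through ultrametrics. Can the term $\alpha\log(1+\min\{k,b\})$ be replaced by the ratio $c_k$ of the space obtained by contracting each block to a point? A block may need many servers at once. So one would have to show that requests for several servers at one point are no harder than ordinary requests.

We made no attempt to optimize the constants, and we do not know whether the coefficient of $f$ can be brought close to $1$ under a constant separation. Finally, Algorithm Y uses conditional laws and a search over schedules. It would be useful to have a version that runs in polynomial time whenever the algorithms of the blocks do.

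\end{document}
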